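# How Over-Determined Must the Gauss-Newton System Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gauss-Newton direction for semidefinite programming keeps all $n^2$ entries of the equation $ZX=\mu I$ and exists at every positive definite pair. The AHO direction keeps $n(n+1)/2$ linear combinations of them and may fail to exist. We determine how many fixed linear combinations are needed for the Jacobian to have full column rank, for every surjective constraint operator, at all positive definite pairs where the extreme eigenvalues of $ZX$ have ratio less than $\kappa$. The minimum is $n(n+1)/2$ for $1<\kappa\le 9$, it is $\lceil 3n^2/4\rceil$ for $9<\kappa\le 7+4\sqrt3$, and it is $n^2$ for all larger $\kappa$. If full rank is also required at unique, strictly complementary optimal solutions, the middle value becomes $n^2-\rho(n)+1$, where $\rho$ is the Radon-Hurwitz function.

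The result extends to bilinear systems over Cartesian products of real semidefinite cones, orthants and Lorentz cones. A Lorentz cone in $\mathbb R^{1+\ell}$ needs $\ell+1$ equations up to $\kappa=7+4\sqrt3$ and $3\ell-O(\log \ell)$ beyond. We evaluate this last number exactly when $\ell\le 9$ or $\ell-1$ is a power of two.

---

# Chapter 1. Complementarity Equations

The product of two symmetric matrices need not be symmetric, so the central path of a semidefinite program is described by more equations than unknowns. Alizadeh, Haeberly and Overton [1] obtained a square system by keeping only the symmetric part of $ZX-\mu I$. Their direction, called AHO, can fail to exist inside the cone [14]. Sufficient conditions for its existence were found by Shida, Shindoh and Kojima [13] and by Monteiro and Zanjácomo [11], whose condition allows an eigenvalue ratio of 3. Tunçel and Wolkowicz [15] strengthened both.

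The Gauss-Newton direction [10], studied at length in the thesis of Kruk [9], keeps every equation and solves the linearization by least squares. Its Jacobian has full rank throughout the interior of the cone, and also at a unique, strictly complementary optimal solution ([9], Lemmata 2.2.2 and 2.2.4). The price is a much larger system.

Kruk observes that AHO is the image of the Gauss-Newton system under a constant projection. Between this projection and the identity lie many others, and we ask how many rows can be discarded before the rank guarantee is lost. The answer depends on how far from the central path the guarantee is to hold. It is summarized in Table 1.1 and proved in Theorem 4.5.1.

| | $1<\kappa\le 9$ | $9<\kappa\le 7+4\sqrt3$ | $\kappa>7+4\sqrt3$ |
|---|---|---|---|
| Semidefinite cone, interior only | $n(n+1)/2$ | $\lceil 3n^2/4\rceil$ | $n^2$ |
| Semidefinite cone, interior and limit | $n(n+1)/2$ | $n^2-\rho(n)+1$ | $n^2$ |
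| Lorentz cone, either requirement | $\ell+1$ | $\ell+1$ | $3\ell-O(\log\ell)$ |

*Table 1.1: Least number of bilinear complementarity equations giving full rank, for all surjective constraint operators, at eigenvalue ratios below $\kappa$.*

The existence results cited above concern prescribed systems, whereas our lower bounds apply to all bilinear systems at once. The closest work on counting equations is that of Rudolf, Noyan, Papp and Alizadeh [12] and of Gowda and Tao [6]. They determine how many bilinear complementarity equations a cone possesses, and we determine how many are needed. Projections that vary with the iterate, such as those giving the HKM and NT directions, are outside our scope.

## 1.1 Standard Dual Pair

We work over the cones treated in [9],
$$
\mathcal K=\mathbb S^{n_1}_+\times\dots\times\mathbb S^{n_r}_+\times\mathbb L^{\ell_1}_+\times\dots\times\mathbb L^{\ell_q}_+,\qquad n_i\ge1,\quad \ell_j\ge2,
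$$
where $\mathbb L^\ell_+:=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{\ell}\mid x_0\ge\|\bar x\|\}$. Blocks with $n_i=1$ account for the orthant. Matrices carry the trace inner product and the Frobenius norm, and vectors carry the standard inner product. We leave aside the trivial case $\mathcal K=\mathbb R_+$. The programs are
$$
\min\{\langle c,x\rangle\mid \mathcal Ax=b,\ x\in\mathcal K\},\qquad
\max\{\langle b,y\rangle\mid \mathcal A^*y+z=c,\ z\in\mathcal K\},
$$
and $\mathcal A$ is always surjective. An optimal solution is *strictly complementary* if $x+z$ is interior to $\mathcal K$.

We write $t(n):=n(n+1)/2$. The symmetric and skew-symmetric parts of a matrix $M$ are $H(M)$ and $K(M)$, and $E_{ij}:=e_ie_j^t$. The Jordan product is $X\circ Z:=H(ZX)$ on a semidefinite block and $x\circ z:=(x^tz,\ x_0\bar z+z_0\bar x)$ on a Lorentz block. Its identity is $e$.

The *eigenvalues of an interior pair* $(x,z)$ are collected from all blocks. A semidefinite block contributes the eigenvalues of $ZX$. A Lorentz block contributes the roots of $\lambda^2-2(x^tz)\lambda+\det x\det z$, where $\det x:=x_0^2-\|\bar x\|^2$. Let $\chi(x,z)$ be the ratio of the largest eigenvalue to the smallest. It equals 1 on the central path. Throughout,
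$$
\kappa_*:=7+4\sqrt3=(2+\sqrt3)^2\approx 13.93 .
$$

## 1.2 Projected Systems

With $a\wedge b:=ab^t-ba^t$, define the complementarity map blockwise by
$$
\Phi(X,Z):=ZX,\qquad \Phi(x,z):=(x\circ z,\ \bar x\wedge\bar z).
$$
Its target space $\mathbb W$ has a square matrix for each semidefinite block, and a vector together with a skew-symmetric matrix for each Lorentz block.

The bilinear forms vanishing on all complementary pairs make up a space of dimension $n^2$ for $\mathbb S^n_+$ and $1+t(\ell)$ for $\mathbb L^\ell_+$, and these dimensions add over products [6, 12]. The components of $\Phi$ are therefore a basis of this space. Every bilinear formulation of complementarity is thus of the form $P\Phi$, for a linear map $P:\mathbb W\to\mathbb R^k$. We call
$$
\mathcal A^*y+z=c,\qquad \mathcal Ax=b,\qquad P\big(\Phi(x,z)-\mu\Phi(e,e)\big)=0 \tag{1.1}
$$
a *projected system with $k$ equations*. Its Jacobian does not depend on $\mu$. The least-squares search direction is unique exactly when this Jacobian has full column rank.

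Let $1<\kappa\le\infty$. We consider two requirements.

- $P$ is **$\kappa$-regular** if the Jacobian has full column rank for every $\mathcal A$ and every interior pair with $\chi(x,z)<\kappa$.
- $P$ is **regular in the limit** if the Jacobian has full column rank at the optimal solution of every program whose primal-dual solution is unique and strictly complementary.

Let $k(\kappa)$ be the least number of equations of a $\kappa$-regular system. Let $\bar k(\kappa)$ be the least number when both requirements are imposed.

---

# Chapter 2. Properties of the Jacobian

We first remove the constraint operator from the problem and then simplify the pair by scaling. The derivative of $\Phi$ at $(x,z)$ is denoted
$$
\Phi'(u,w):=\Phi(u,z)+\Phi(x,w).
$$
On a semidefinite block it reads $ZU+WX$.

## 2.1 Well-Defined Directions

Say that $P$ is *definite* at an interior pair if
$$
P\Phi'(u,w)=0,\quad (u,w)\ne0\quad\Longrightarrow\quad\langle u,w\rangle<0 .
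$$

**Lemma 2.1.1** *At an interior pair, the Jacobian has full column rank for every $\mathcal A$ if and only if $P$ is definite. If $P$ is not definite, the rank drops for a program with one constraint, for which the pair is strictly feasible.*

**Proof:** A null vector $(u,d_y,w)$ of the Jacobian satisfies $\mathcal Au=0$, $w=-\mathcal A^*d_y$ and $P\Phi'(u,w)=0$. In particular $\langle u,w\rangle=0$. Definiteness gives $u=w=0$, and surjectivity gives $d_y=0$.

Conversely, let $(u,w)\neq0$ satisfy $P\Phi'(u,w)=0$ and $\langle u,w\rangle\ge0$. We have $\Phi'(x,-z)=0$ and $\langle x,-z\rangle<0$, so $(u,w)$ is not a multiple of $(x,-z)$. After adding a suitable multiple of $(x,-z)$, we may assume $\langle u,w\rangle=0$, still with $(u,w)\ne0$. Choose $a\ne0$ orthogonal to $u$ with $w\in\mathbb Ra$. Then take $\mathcal A=\langle a,\cdot\rangle$, $b=\mathcal Ax$, $c=z$ and $y=0$. ∎

A $\kappa$-regular system has the usual central path. Indeed, $\Phi(x,z)-\mu\Phi(e,e)$ equals $\Phi'(0,z-\mu x^{-1})$ at the pair $(x,x^{-1})$, where $\chi=1$. By definiteness, $P$ annihilates it only if $z=\mu x^{-1}$.

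The next result is essentially that of [1]. We include a proof that covers all blocks.

**Lemma 2.1.2** *If every component of $x\circ z$ is a linear combination of the components of $P\Phi(x,z)$, then $P$ is regular in the limit.*

**Proof:** A null vector at the optimal solution satisfies $z\circ u+x\circ w=0$ and $\langle u,w\rangle=0$. Jordan multiplication by $x$ and by $z$ are commuting positive semidefinite operators with a positive definite sum. In a common orthonormal eigenbasis the equation reads $\zeta_iu_i+\xi_iw_i=0$, with $\xi_i,\zeta_i\ge0$ and $\xi_i+\zeta_i>0$. Hence $u_iw_i\le0$ for all $i$. Orthogonality forces $u_iw_i=0$, and so $z\circ u=x\circ w=0$.

Thus $u$ lies in the span of the face $\mathcal K\cap z^\perp$, which has $x$ in its relative interior. For small $s$ the point $x+su$ is feasible and orthogonal to $z$, hence optimal. Uniqueness gives $u=0$. In the same way $w=0$, and then $d_y=0$. ∎

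## 2.2 Invariance

For non-singular $G$, the transformation
$$
(X,Z,U,W)\mapsto(GXG^t,\ G^{-t}ZG^{-1},\ GUG^t,\ G^{-t}WG^{-1}) \tag{2.1}
$$
preserves $\langle U,W\rangle$ and the eigenvalues of the pair. It replaces $M=ZU+WX$ by the similar matrix $G^{-t}MG^t$. We can use it to reach either $X=I$ or $X=Z=D=\operatorname{Diag}(d_i)$. In the second case,
$$
H(M)_{ij}=\frac{d_i+d_j}2\,(U+W)_{ij},\qquad K(M)_{ij}=\frac{d_i-d_j}2\,(U-W)_{ij}. \tag{2.2}
$$
If the $d_i$ are distinct, (2.2) has a symmetric solution $U,W$ for every $M$. Choosing $U_{ii}=W_{ii}$ and using $4\langle U,W\rangle=\|U+W\|^2-\|U-W\|^2$, we obtain
$$
\langle U,W\rangle=Q_D(M):=\sum_{i,j}\frac{|H(M)_{ij}|^2}{(d_i+d_j)^2}-\sum_{i\ne j}\frac{|K(M)_{ij}|^2}{(d_i-d_j)^2}. \tag{2.3}
$$
With conjugate transposes, the same statements hold for complex Hermitian $X,Z,U,W$, provided that the matrix $M$ in (2.3) has a real diagonal.

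We need the complex case for Lorentz blocks. The map
$$
x\mapsto X=\begin{bmatrix}x_0+x_1&x_2+\mathrm ix_3\\ x_2-\mathrm ix_3&x_0-x_1\end{bmatrix} \tag{2.4}
$$
takes $\mathbb L^3_+$ onto the Hermitian positive semidefinite matrices of order 2. It doubles inner products and preserves the eigenvalues of pairs. The Hermitian part of $ZX$ is the image of $x\circ z$. The skew-Hermitian part is traceless and is an invertible linear function of $\bar x\wedge\bar z$. Hence $\Phi(x,z)$ is identified with $ZX$, and $\mathbb W$ with the complex matrices of order 2 with real trace. Setting $x_3=0$ identifies $\mathbb L^2_+$ with $\mathbb S^2_+$ in the same way.

---

# Chapter 3. Systems with Few Equations

This chapter supplies the upper bounds. The eigenvalue ratio of a block is at most that of the whole pair, so we can examine one block at a time.

## 3.1 Semidefinite Blocks

**Assumptions 3.1.1** *In this section $X$ and $Z$ are positive definite, $U$ and $W$ are symmetric and not both zero, and $M:=ZU+WX$.*

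The first statement below is Kruk's argument for the Gauss-Newton direction. The second covers AHO.

**Lemma 3.1.1** *We have $\langle U,W\rangle<0$ in each of the following cases:*

1. *$M=0$;*
2. *$M$ is skew-symmetric and $\chi(X,Z)<9$.*

**Proof:** In the first case $W=-ZUX^{-1}$. Hence $U\ne0$ and $\langle U,W\rangle=-\|Z^{1/2}UX^{-1/2}\|^2<0$.

In the second case $\operatorname{trace}M^2\le0$, and this inequality survives (2.1). After multiplying $Z$ and $W$ by a positive constant, we may assume $X=Z=D$ with $1<d_i<3$. Then $d_i+d_j>2>|d_i-d_j|$, and (2.2) gives
$$
4\langle U,W\rangle=\|U+W\|^2-\|U-W\|^2<\|H(M)\|^2-\|K(M)\|^2=\operatorname{trace}M^2\le0.\qquad∎
$$

To pass the ratio 9, we need an inequality for block triangular matrices.

**Lemma 3.1.2** *Suppose that $Z$ has condition number less than $\kappa_*$ and that $U\ne0$. For any splitting of the indices into two groups, write*
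$$
U=\begin{bmatrix}A&B\\B^t&C\end{bmatrix},\qquad L:=\begin{bmatrix}A&0\\2B^t&C\end{bmatrix}.
$$
*Then $\langle L,ZU\rangle>0$.*

**Proof:** Since $(\kappa_*-1)/(\kappa_*+1)=\sqrt3/2$, we can scale $Z$ so that $Z=I+R$ with spectral norm $\|R\|_2<\sqrt3/2$. Let $U_1,U_2$ and $L_1,L_2$ be the block columns of $U$ and $L$. By the arithmetic-geometric mean inequality,
$$
\begin{aligned}
2\sqrt3\,\|L_1\|\|U_1\|&\le\|L_1\|^2+3\|U_1\|^2=4\|A\|^2+7\|B\|^2,\\
2\sqrt3\,\|L_2\|\|U_2\|&\le3\|L_2\|^2+\|U_2\|^2=4\|C\|^2+\|B\|^2 .
\end{aligned}
$$
The right-hand sides add up to $4\|U\|^2$. Therefore
$$
|\langle L,RU\rangle|\le\|R\|_2\big(\|L_1\|\|U_1\|+\|L_2\|\|U_2\|\big)\le\tfrac2{\sqrt3}\|R\|_2\|U\|^2<\|U\|^2=\langle L,U\rangle.\qquad∎
$$

**Lemma 3.1.3** *If $M^2=-\theta I$ for some $\theta\ge0$, and $\chi(X,Z)<\kappa_*$, then $\langle U,W\rangle<0$.*

**Proof:** The hypotheses survive (2.1), so we take $X=I$. If $U=0$, then $W=M$ is symmetric with $W^2=-\theta I$, which forces $W=0$. Hence $U\ne0$.

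If $M\neq0$, choose unit singular vectors with $Mv=\sigma v'$, $M^tv'=\sigma v$ and $\sigma>0$. Then
$$
Mv'=-(\theta/\sigma)v,\qquad M^tv=-(\theta/\sigma)v'.
$$
Computing $v^tMv$ in two ways gives $(\sigma+\theta/\sigma)v^tv'=0$. So $v,v'$ are orthonormal and span a plane invariant under both $M$ and $M^t$. We repeat the argument on the orthogonal complement. After an orthogonal change of basis, $M$ is a direct sum of a zero matrix and of blocks
$$
\begin{bmatrix}0&\sigma\\-\theta/\sigma&0\end{bmatrix}.
$$

The two off-diagonal entries of such a block have a nonpositive product. We can therefore name its indices $i,j$ so that $U_{ij}M_{ij}\le0$. Put every index named $j$ in the first group of Lemma 3.1.2 and all other indices in the second. Then $L_{ij}=2U_{ij}$ and $L_{ji}=0$ in each block, so $\langle L,M\rangle\le0$. Since $H(L)=U$ and $W$ is symmetric,
$$
\langle U,W\rangle=\langle L,W\rangle=\langle L,M\rangle-\langle L,ZU\rangle<0.\qquad∎
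$$

Two linear spaces of matrices satisfy the hypothesis on $M$.

The first, $\mathcal B_n$, consists of the matrices supported on the upper right block of size $\lfloor n/2\rfloor\times\lceil n/2\rceil$. Its elements have square zero, and its dimension is $\lfloor n^2/4\rfloor$.

For the second, write $n=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, and let $\rho(n):=8a+2^b$. The Hurwitz-Radon theorem [4] states that the largest number of real matrices of order $n$ satisfying
$$
J_i^2=-I,\qquad J_iJ_j=-J_jJ_i\quad(i\ne j) \tag{3.1}
$$
is $\rho(n)-1$, and that they can be chosen skew-symmetric. Let $\mathcal J_n$ be the span of such a skew-symmetric family. Its elements satisfy $(\sum s_iJ_i)^2=-(\sum s_i^2)I$.

## 3.2 Lorentz Blocks

**Lemma 3.2.1** *Let $x,z$ be interior to $\mathbb L^\ell_+$, and let $(u,w)\ne0$ satisfy $z\circ u+x\circ w=0$. Then $\Omega:=\bar u\wedge\bar z+\bar x\wedge\bar w$ has rank at most 2. Moreover, $\langle u,w\rangle<0$ if either $\Omega=0$ or $\chi(x,z)<\kappa_*$.*

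**Proof:** Since $x_0>0$, the equation places $\bar w$ in the span of $\bar x,\bar z,\bar u$. So $\Omega$ has rank at most 3, and the rank of a skew-symmetric matrix is even.

Let $\Pi\subseteq\mathbb R^\ell$ be a plane containing $\bar x$ and $\bar z$. Split $u=u'+u''$ and $w=w'+w''$ along $\mathbb R\times\Pi$ and its orthogonal complement. The equation separates into
$$
z\circ u'+x\circ w'=0,\qquad z_0u''+x_0w''=0 .
$$
The second part gives $\langle u'',w''\rangle<0$ unless $u''=w''=0$.

Under (2.4), the first part says that the real matrix $M=ZU'+W'X$ of order 2 is skew-symmetric. Hence $M^2=-\theta I$ with $\theta\ge0$. If $\Omega=0$, then $M=0$. Lemma 3.1.1 or Lemma 3.1.3 now gives $\langle u',w'\rangle<0$ unless $u'=w'=0$. ∎

Equations added to $x\circ z=\mu e$ thus only have to detect skew-symmetric matrices of rank 2. Call a tuple $(\Omega_1,\dots,\Omega_q)$ of skew-symmetric matrices, of orders $\ell_1,\dots,\ell_q$, *simple* if each $\Omega_j$ has rank at most 2, that is, has the form $a_j\wedge b_j$. Define
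$$
\nu(\ell_1,\dots,\ell_q):=\min\{m\mid\text{some linear map }\Gamma\text{ into }\mathbb R^m\text{ annihilates no nonzero simple tuple}\},
$$
with $\nu:=0$ if $q=0$.

We estimate $\nu$ with classical tools. The first lower bound follows the Hopf-Stiefel argument [8]. The second rests on two theorems.

- (Hirsch [7]) A manifold of dimension less than $m$ immerses in $\mathbb R^m$ if its tangent bundle injects into the trivial bundle of rank $m$.
- (Davis [3]) If $h\ge1$ has $\alpha(h)$ ones in its binary expansion, then $\mathbb{RP}^{2(h+\alpha(h)-1)}$ does not immerse in $\mathbb R^{4h-2\alpha(h)}$.

**Lemma 3.2.2** *With $s_j:=\lceil\log_2\ell_j\rceil$,*
$$
\sum_j(2^{s_j}-1)\le\nu(\ell_1,\dots,\ell_q)\le\sum_j(2\ell_j-3).
$$
*The lower bound is attained if, for each $j$, either $\ell_j\le9$ or $\ell_j-1$ is a power of two. For a single block, we also have $\nu(\ell)\ge2\ell-2-6\lceil\log_2\ell\rceil$.*

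**Proof:** For the upper bounds we treat the blocks separately. View $a,b\in\mathbb R^\ell$ as polynomials of degree less than $\ell$. Their Wronskian is linear in $a\wedge b$, has $2\ell-3$ coefficients, and vanishes only if $a\wedge b=0$. This meets the lower bound when $\ell-1$ is a power of two, in particular when $\ell=9$. For $\ell\le8$, embed $\mathbb R^\ell$ in the smallest of the complex numbers, quaternions and octonions that can hold it. Use the imaginary part of the product of $a$ with the conjugate of $b$. This map is alternating and has squared norm $\|a\|^2\|b\|^2-(a^tb)^2$.

For the lower bounds, let $\Gamma$ attain the minimum and let $\Gamma_j$ be its restriction to block $j$. For nonzero $a_j,b_j$, the $q$ vectors
$$
\big((a_j^tb_j)e_j,\ \Gamma_j(a_j\wedge b_j)\big)\in\mathbb R^q\times\mathbb R^\nu
$$
are linearly independent. Indeed, a relation with coefficients $\tau_j$ gives $\tau_ja_j^tb_j=0$ and $\tau_j\,a_j\wedge b_j=0$, so $\tau_j=0$.

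Over $\prod_j(\mathbb{RP}^{\ell_j-1}\times\mathbb{RP}^{\ell_j-1})$, these vectors span a sum of $q$ line bundles, each the tensor product of two tautological bundles. The orthogonal complement has rank $\nu$. Its total Stiefel-Whitney class is
$$
\prod_j(1+\xi_j+\eta_j)^{-1}\in\bigotimes_j\mathbb F_2[\xi_j,\eta_j]/(\xi_j^{\ell_j},\eta_j^{\ell_j}).
$$
In each factor, $(\xi+\eta)^{2^s}=0$, while $(\xi+\eta)^{2^s-1}$ contains the nonzero monomial $\xi^{2^{s-1}}\eta^{2^{s-1}-1}$. The class is therefore nonzero in degree $\sum_j(2^{s_j}-1)$, and this degree cannot exceed $\nu$.

Finally, let $q=1$ and $s=s_1$. A tangent vector of $\mathbb{RP}^{\ell-1}$ is a pair $\pm(a,b)$ with $\|a\|=1$ and $b\perp a$. Sending it to $\Gamma(a\wedge b)$ injects the tangent bundle into the trivial bundle of rank $\nu$. By Hirsch's theorem, $\mathbb{RP}^{\ell-1}$ immerses in $\mathbb R^{\nu+1}$. Put $h:=\lfloor\ell/2\rfloor-s$. If $h\le0$, the claimed bound is negative. Otherwise $\alpha(h)\le s$ and $2(h+\alpha(h)-1)\le\ell-1$, so Davis's theorem gives $\nu\ge4h-2\alpha(h)\ge2\ell-2-6s$. ∎

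---

# Chapter 4. Lower Bounds

We now show that these constructions cannot be improved. We find an open set that the kernel of a regular projection must avoid, and then deform the kernel by similarities until its dimension can be read from a graph.

**Assumptions 4.0.1** *In Sections 4.1 to 4.4, $P$ is $\kappa$-regular.*

## 4.1 Forbidden Residuals

Let $\mathbb W_0\subseteq\mathbb W$ be the subspace where the skew-symmetric components of all Lorentz blocks vanish. We write its elements as $(M,g)$, where $M$ is block diagonal with blocks of orders $n_i$, and $g$ stacks the Lorentz vectors. Let
$$
\Lambda:=\sum_j(\ell_j+1),\qquad \mathcal N:=\ker P\cap\mathbb W_0 .
$$
The number of equations satisfies
$$
k\ \ge\ \dim\mathbb W_0-\dim\mathcal N\ =\ \sum_in_i^2+\Lambda-\dim\mathcal N. \tag{4.1}
$$

In this chapter, a *similarity* is a block diagonal similarity acting on $M$ and leaving $g$ unchanged. Let $\mathcal O$ be the set of $(M,g)\in\mathbb W_0$ that, after some similarity, satisfy
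$$
Q_D(M)+\tfrac14\|g\|^2>0
$$
for some diagonal $D$ with distinct entries in $[1,\sqrt\kappa)$. This set is open, and it is invariant under similarities and under multiplication by nonzero scalars.

**Lemma 4.1.1** *Every element of $\mathcal O$ equals $\Phi'(u,w)$, with $\langle u,w\rangle>0$, at some pair whose eigenvalues lie in $[1,\kappa)$. Consequently $\mathcal N\cap\mathcal O=\emptyset$.*

**Proof:** On the semidefinite blocks use (2.3) followed by (2.1). On the Lorentz blocks take $x=z=e$ and $u=w=g/2$. The last statement follows from Lemma 2.1.1. ∎

The two thresholds are the ratios beyond which the nilpotent Jordan blocks of orders 3 and 2 are forbidden.

**Lemma 4.1.2** *Let $i,j,l$ be distinct indices in the same block. The set $\mathcal O$ contains:*

1. *every nonzero $(M,g)$ with $M$ symmetric;*
2. *$(E_{ij}+E_{jl},0)$, if $\kappa>9$;*
3. *$(E_{ij},0)$, if $\kappa>\kappa_*$.*

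**Proof:** The first statement is immediate from (2.3). For the others, consider
$$
N_3:=\begin{bmatrix}0&1&0\\-1&0&1\\0&1&0\end{bmatrix},\qquad N_2:=\begin{bmatrix}1&1\\-1&-1\end{bmatrix}.
$$
We have $N_3^2\ne0$, $N_3^3=0$ and $N_2^2=0$. Padded with zeros, these matrices are similar to $E_{ij}+E_{jl}$ and $E_{ij}$ respectively. The entries of $D$ at the padded positions do not affect $Q_D$.

For $D=\operatorname{Diag}(3+2\varepsilon,\,1,\,1+\varepsilon)$ with $\varepsilon>0$,
$$
Q_D(N_3)=\frac2{(2+\varepsilon)^2}-\frac2{(2+2\varepsilon)^2}>0,
$$
and this $D$ is allowed for small $\varepsilon$ when $\kappa>9$. For $D=\operatorname{Diag}(\tau,1)$,
$$
Q_D(N_2)=\frac1{4\tau^2}+\frac14-\frac2{(\tau-1)^2}=\frac{(\tau+1)^2(\tau^2-4\tau+1)}{4\tau^2(\tau-1)^2}, \tag{4.2}
$$
which is positive for $\tau>2+\sqrt3$. ∎

## 4.2 Leading Entries

Passing from a space of matrices to the graph of its leading entries is a familiar device in work on Gerstenhaber's theorem about spaces of nilpotent matrices [5, 2]. It applies here because $\mathcal O$ is open.

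Let $T_s:=\operatorname{Diag}(s^{2},s^{4},s^{8},\dots)$. The similarity $M\mapsto T_sMT_s^{-1}$ multiplies entry $(i,j)$ by $s^{2^i-2^j}$. We call the exponent the *weight* of the entry. Off-diagonal entries have distinct nonzero weights, while the diagonal and $g$ have weight zero.

For nonzero $v\in\mathbb W_0$, let $\operatorname{in}(v)$ be its nonzero component of highest weight, and let $\omega(v)$ be this weight. Denoting the similarity by $\mathcal T_s$, we have
$$
\operatorname{in}(v)=\lim_{s\to\infty}s^{-\omega(v)}\,\mathcal T_s(v). \tag{4.3}
$$

**Lemma 4.2.1** *If $\kappa>9$, then $\dim\mathcal N\le\sum_i\lfloor n_i^2/4\rfloor$.*

**Proof:** By Gaussian elimination, $\mathcal N$ has a basis $v_1,\dots,v_m$ whose leading components are linearly independent. For any coefficients $\tau_a$,
$$
\sum_a\tau_a\operatorname{in}(v_a)=\lim_{s\to\infty}\mathcal T_s\Big(\sum_a\tau_as^{-\omega(v_a)}v_a\Big).
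$$
The complement of $\mathcal O$ is closed, is invariant under similarities, and contains $\mathcal N$. It therefore contains the span of the leading components.

By statement 1 of Lemma 4.1.2, no leading component has weight zero. Each is thus a multiple of some $E_{ij}$ with $i\ne j$, and we draw the arc $i\to j$. This produces $m$ distinct arcs, each inside a block.

Statement 1 excludes a pair of arcs $i\to j\to i$, and statement 2 excludes $i\to j\to l$. So no vertex has both an incoming and an outgoing arc. A block of order $n$ in which $a$ vertices have outgoing arcs then contains at most $a(n-a)\le\lfloor n^2/4\rfloor$ arcs. ∎

## 4.3 Regularity in the Limit

Discarding a whole off-diagonal block of equations is harmless at moderate distance from the central path, but it can destroy the rank at the optimum.

**Lemma 4.3.1** *If $P$ is regular in the limit and $(M,0)\in\mathcal N$ satisfies $M^2=0$, then $M=0$.*

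**Proof:** In each semidefinite block, choose an orthonormal basis whose last vectors span the range of that block of $M$. In this basis, write the block of $M$ and define $X,Z,U$ by
$$
M=\begin{bmatrix}0&0\\B&0\end{bmatrix},\quad X:=\begin{bmatrix}I&0\\0&0\end{bmatrix},\quad Z:=\begin{bmatrix}0&0\\0&I\end{bmatrix},\quad U:=\begin{bmatrix}0&B^t\\B&0\end{bmatrix}.
$$
On the Lorentz blocks take $x=e$ and $z=u=0$.

Consider the program with objective $c=z$ whose constraints fix each upper left submatrix at $I$ and each Lorentz block at $e$. Its only primal-dual optimal solution is $(x,0,z)$, and this solution is strictly complementary. We have $\mathcal Au=0$ and $\Phi'(u,0)=(M,0)$, so $(u,0,0)$ is a null vector of the Jacobian. Hence $u=0$ and $M=0$. ∎

**Lemma 4.3.2** *If $\kappa>9$ and $P$ is regular in the limit, then $\dim\mathcal N\le\sum_i(\rho(n_i)-1)$.*

**Proof:** We proceed in three steps. The blocks of $M$ are denoted $M_i$.

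*Step 1. For $(M,g)\in\mathcal N$, the minimal polynomial of each $M_i$ has degree at most 2.* Otherwise there is a basis of the block that begins with $v,M_iv,M_i^2v$. In this basis, apply the similarity by $\operatorname{Diag}(1,s,s^2,\dots,s^2)$ to block $i$, and divide the whole element $(M,g)$ by $s$. As $s\to\infty$, block $i$ tends to $E_{21}+E_{32}$ and everything else tends to zero. The limit lies in the open set $\mathcal O$. Hence $(M,g)\in\mathcal O$, contradicting Lemma 4.1.1.

*Step 2. If $(M,g)\in\mathcal N$ and $M$ has only real eigenvalues, then $(M,g)=0$.* Triangularize $M$ and shrink its off-diagonal entries by diagonal similarities. The limit is $(\Delta,g)$, where $\Delta$ is the diagonal matrix of eigenvalues. This limit is outside $\mathcal O$, so $\Delta=0$ and $g=0$. By Step 1, $M^2=0$, and Lemma 4.3.1 gives $M=0$.

*Step 3. For each $i$, there is a subspace of $\mathcal N$ of codimension at most $\rho(n_i)-1$ on which $M_i$ has only real eigenvalues.* We may assume that the open subset of $\mathcal N$ where $M_i$ has a non-real eigenvalue is nonempty. On this subset the minimal polynomial of $M_i$ is an irreducible quadratic. The traceless part $S:=M_i-(\operatorname{trace}M_i/n_i)I$ therefore satisfies
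$$
S^2=-\theta I,\qquad\text{where }\theta:=-\operatorname{trace}(S^2)/n_i .
$$
This is a polynomial identity, so it holds on all of $\mathcal N$.

Choose a basis of $\mathcal N$ that diagonalizes the quadratic form $\theta$, with diagonal values in $\{1,0,-1\}$. By polarization, the matrices $S$ of the basis vectors with $\theta=1$ satisfy (3.1). There are at most $\rho(n_i)-1$ of them. On the span of the remaining basis vectors we have $\theta\le0$, so the eigenvalues of $S$ and of $M_i$ are real.

By Step 2, the subspaces found in Step 3 intersect only in zero. The bound follows by adding their codimensions. ∎

## 4.4 Wide Neighborhoods

**Lemma 4.4.1** *If $\kappa>\kappa_*$, then $P$ annihilates no nonzero element of $\mathbb W$ whose Lorentz skew-symmetric components form a simple tuple.*

**Proof:** It suffices to represent the semidefinite part of such an element, and each of its Lorentz blocks, as $\Phi'(u,w)$ with $\langle u,w\rangle\ge0$, at a pair with eigenvalues in $[1,\kappa)$. Assembling the parts and applying Lemma 2.1.1 then gives the result. A part equal to zero is represented by $x=z=e$ and $u=w=0$.

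Suppose that the semidefinite part $M$ is nonzero. The leading component of $(M,0)$ is either diagonal or a multiple of some $E_{ij}$. In both cases it lies in $\mathcal O$, by Lemma 4.1.2. By (4.3) and openness, $(M,0)\in\mathcal O$, and Lemma 4.1.1 provides the representation.

Now consider a Lorentz block $(g,a\wedge b)$. If $\ell\ge3$, restrict to a three-dimensional subspace of $\mathbb R^\ell$ containing $\bar g,a,b$. By (2.4), the block becomes a complex matrix $M$ of order 2 with real trace $2\alpha$. If $M=\alpha I$, take $X=Z=I$, $U=M$ and $W=0$. Otherwise let $\beta:=\alpha^2-\det M$ and, for real $s>0$,
$$
M_s:=\begin{bmatrix}\alpha+s&s\\-s+\beta/s&\alpha-s\end{bmatrix}.
$$
The matrices $M$ and $M_s$ are non-scalar and have the same trace and determinant, so they are similar. Moreover $M_s$ has a real diagonal, and $M_s/s\to N_2$ as $s\to\infty$.

Take $D=\operatorname{Diag}(\tau,1)$ with $2+\sqrt3<\tau<\sqrt\kappa$. By (4.2), $Q_D(M_s)>0$ for large $s$. The Hermitian versions of (2.3) and (2.1) now give the representation. For $\ell=2$ the same argument applies with real matrices. ∎

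## 4.5 The Number of Equations

The upper and lower bounds meet, and we obtain the main result.

**Theorem 4.5.1** *Let $\mathcal K$ be a product of real semidefinite cones of orders $n_i\ge1$ and Lorentz cones $\mathbb L^{\ell_j}_+$ with $\ell_j\ge2$. Let $\Lambda=\sum_j(\ell_j+1)$. Among the projected systems (1.1), the least numbers of equations are as follows.*

1. *If $1<\kappa\le9$, then*
$$k(\kappa)=\bar k(\kappa)=\sum_it(n_i)+\Lambda .$$
2. *If $9<\kappa\le7+4\sqrt3$, then*
$$k(\kappa)=\sum_i\Big\lceil\frac{3n_i^2}4\Big\rceil+\Lambda,\qquad \bar k(\kappa)=\sum_i\big(n_i^2-\rho(n_i)+1\big)+\Lambda .$$
3. *If $7+4\sqrt3<\kappa\le\infty$, then*
$$k(\kappa)=\bar k(\kappa)=\sum_in_i^2+\Lambda+\nu(\ell_1,\dots,\ell_q).$$

**Proof:** In each case we exhibit definite systems, which are $\kappa$-regular by Lemma 2.1.1, and then give the matching lower bounds.

1. Use the AHO equations $x\circ z=\mu e$. They are definite by Lemmata 3.1.1 and 3.2.1, and regular in the limit by Lemma 2.1.2. With fewer equations, the Jacobian would have more columns than rows.

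2. On the Lorentz blocks use $x\circ z=\mu e$. On semidefinite block $i$ use a projection with kernel $\mathcal B_{n_i}$ for $k(\kappa)$, or with kernel $\mathcal J_{n_i}$ for $\bar k(\kappa)$. Both systems are definite, by Lemmata 3.1.3 and 3.2.1. Since $\mathcal J_{n_i}$ consists of skew-symmetric matrices, the second system retains all the AHO equations and is regular in the limit. The lower bounds follow from (4.1) together with Lemmata 4.2.1 and 4.3.2.

3. Keep all entries of $ZX$ on the semidefinite blocks. On the Lorentz blocks use $x\circ z=\mu e$ together with
$$\Gamma(\bar x_1\wedge\bar z_1,\dots,\bar x_q\wedge\bar z_q)=0,$$
where $\Gamma$ attains $\nu$. If $P\Phi'(u,w)=0$, the matrices $\Omega_j$ of Lemma 3.2.1 form a simple tuple annihilated by $\Gamma$, so they all vanish. Lemmata 3.1.1 and 3.2.1 then give definiteness at every interior pair. Lemma 2.1.2 gives regularity in the limit.

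   Conversely, by Lemma 4.4.1, a $\kappa$-regular $P$ is injective on $\mathbb W_0$ and maps no nonzero simple tuple into $P(\mathbb W_0)$. The induced map into $\mathbb R^k/P(\mathbb W_0)$ is thus a candidate in the definition of $\nu$. Hence $k-\dim\mathbb W_0\ge\nu$. ∎

For a single cone, the theorem has the following consequences.

**Corollary 4.5.2** *Let $\mathcal K=\mathbb S^n_+$ with $n\ge2$, and let $P$ have a nontrivial kernel. For every $\kappa>7+4\sqrt3$, the Jacobian is rank deficient at a strictly feasible pair with $\chi<\kappa$ of some program with one constraint. If $n$ is odd and $P$ is regular in the limit, the same holds for every $\kappa>9$.*

**Proof:** Combine Theorem 4.5.1 with Lemma 2.1.1, noting that $\rho(n)=1$ for odd $n$. ∎

**Corollary 4.5.3** *Let $\mathcal K=\mathbb L^\ell_+$ and $\kappa>7+4\sqrt3$. Then*
$$
3\ell-1-6\lceil\log_2\ell\rceil\le k(\kappa)\le3\ell-2,
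$$
*with equality on the right when $\ell-1$ is a power of two. For $\ell=2,\dots,9$, the values of $k(\kappa)$ are $4,7,8,13,14,15,16,25$.*

**Proof:** Substitute Lemma 3.2.2 into $k(\kappa)=\ell+1+\nu(\ell)$. ∎

---

# Chapter 5. Future Directions

Among bilinear formulations of semidefinite programming, the Gauss-Newton system is the only one, up to recombination of its rows, that guarantees a unique direction in wide neighborhoods. Its size is forced once eigenvalue ratios of 14 are allowed. Lorentz cones behave differently: about $3\ell$ of their roughly $\ell^2/2$ bilinear equations give the same guarantee everywhere.

We have not evaluated $\nu(\ell)$ for every $\ell$. The proof of Lemma 3.2.2 ties it to the immersion problem for real projective spaces, so a closed formula may be hard to obtain. We also do not know whether $\nu$ is always additive over blocks. The corresponding counts for the complex and quaternionic semidefinite cones and for the exceptional cone are not treated here.

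Our lower bounds are worst cases over the constraint operator. A fixed structure, such as the diagonal constraints of the Maxcut relaxation, may need fewer equations. Finally, full rank says nothing about conditioning or iteration counts, and both remain to be studied for the reduced systems of Chapter 3.
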